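\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\cG{\mathcal{G}}
\newcommand\bR{\mathbb{R}}
\newcommand\fC{\mathfrak{C}}

\title{A Short Proof of Neural Network Convergence\\ for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhao and Zheng showed that neural networks whose losses tend to zero converge in the Sobolev space $H^{0,1}$ to the solution of a linear parabolic variational inequality, provided that their residuals obey certain bounds. We give a one-page proof, which consists of a pointwise inequality, one integration by parts, and the observation that the assumed bounds control the differential operator applied to the network. It needs no inverse trace theorem, auxiliary problem, penalization or compactness. It also removes several hypotheses and bounds the error by the fourth root of the loss, which is the best possible power. We further show that networks with arbitrarily small loss need not exist, identify the boundary condition that is missing from the original existence statement, and give a loss for which existence and convergence both hold without it.
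\end{abstract}

\noindent\textbf{Keywords:} Parabolic obstacle problem, neural network approximation, complementarity residual, energy estimate.

\medskip
\noindent\textbf{MSC2020 Subject Classification:} 65K15, 68T07, 35K85, 47J20.

\section{Introduction}\label{sec:one}
A neural network is often trained to solve a differential equation by making its residual small, see \cite{sirignano}. To justify such a method, one has to show that a small residual forces a small error. For the variational inequality $\min\{\cG[u],u-g\}=0$ of optimal stopping, where $\cG$ is a parabolic operator and $g$ an obstacle, the residual of a network $f$ is $w=\min\{\cG[f],f-g\}$. It can be evaluated without locating the free boundary.

\cite{zz} combine the $L^2$ norm of $w$ with boundary terms into a loss $J$. Their main result, Theorem 5, gives convergence in $H^{0,1}$ for a sequence of networks whose losses tend to zero and whose residuals are bounded in $H^1$ and piecewise in $H^2$. They view each network as the solution of a variational inequality with obstacle $g+w$ and proceed in three stages. An inverse trace theorem extends the boundary errors to the interior, which defines an auxiliary variational inequality. A compactness argument shows that the auxiliary solutions converge. Finally, the networks are compared with the auxiliary solutions by penalization. Since $w$ has kinks, this last stage requires an extension of the results of \cite{dautov}, with penalty terms supported on the kinks.

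Another line of work estimates the error of a given approximation directly, using the monotonicity argument of \cite{ls}. In the estimate of \cite{falk}, the squared energy error is controlled with the help of the product of an $L^2$ defect and the $L^2$ norm of the Lagrange multiplier. In finite dimensions, \cite{pang} bounds the error by the minimum residual. That bound uses Lipschitz continuity of the operator, which a differential operator on $L^2$ does not have.

For parabolic obstacle problems, the closest estimates are those of \cite{ar} and \cite{damircheli}. The former treats the heat operator and approximations that satisfy the obstacle and lateral boundary conditions exactly. The latter allows general coefficients and uses separate networks for the state, the flux and the multiplier, with exact lateral boundary values and a projection onto the constraint. \cite{kmm} study a loss with a separate multiplier in the elliptic case. These estimates have short energy proofs, but they concern functionals other than $J$.

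Our contribution is to show that the theorem of Zhao and Zheng follows from an energy argument of this classical kind. The pointwise inequality we use is the one behind Pang's bound, and we integrate it in the manner of Falk. What is then needed is an $L^2$ bound for $\cG[f]$, and this is already contained in the hypotheses. Indeed, on the open set where $f-g<\cG[f]$ we have $\cG[f]=\cG[g]+\cG[w]$, and everywhere else we have $\cG[f]=w$. So $w$ is never differentiated across a kink.

We also correct the accompanying existence statement. Theorem 1 in \cite{zz} asserts that $J$ can be made arbitrarily small whenever the solution is smooth. This is false in general, because $J$ prescribes both the value and the normal derivative of the network on the lateral boundary.

Section \ref{sec:two} sets up the problem and treats existence, see Theorem \ref{thm:existence}. Section \ref{sec:three} states the error estimate and the main convergence result, see Theorems \ref{thm:estimate} and \ref{thm:main}. Section \ref{sec:four} gives two examples, Section \ref{sec:proofs} the proofs, and Section \ref{sec:conclusions} a summary. The whole proof of the main result is in Sections \ref{pf:estimate} and \ref{pf:main}, and it does not depend on Theorem \ref{thm:existence}.

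{\bf Notations}. Let $T>0$ and let $\Omega\subset\bR^d$ be bounded and open, with boundary $\Gamma$ and outward unit normal $\nu$. Put $\Omega_T:=(0,T)\times\Omega$, $\Sigma:=(0,T)\times\Gamma$ and $\partial_p\Omega_T:=(\{0\}\times\overline\Omega)\cup\Sigma$. The gradient $\nabla$ is taken in $x$. We write $\|\cdot\|$, $\|\cdot\|_\Omega$ and $\|\cdot\|_\Sigma$ for the $L^2$ norms on $\Omega_T$, $\Omega$ and $\Sigma$.

{\bf Function spaces}. The first exponent refers to time and the second to space. Thus $W^{1,2}_p(\Omega_T)$ consists of the functions $v$ with $v,\partial_tv,\nabla v,\nabla^2v\in L^p(\Omega_T)$, and $C^{1,2}(\overline{\Omega_T})$ of those for which these derivatives are continuous up to the boundary. We set $H^{1,2}:=W_2^{1,2}$ and $\|v\|_{H^{0,1}(\Omega_T)}^2:=\|v\|^2+\|\nabla v\|^2$. The parabolic H\"older space is denoted by $C^\alpha(\overline{\Omega_T})$, and the usual fractional Sobolev spaces on $\Sigma$ by $H^{s,r}(\Sigma)$.

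\section{Model Formulation and Neural Network Approximations}\label{sec:two}
The problem is to find $u$ such that
\begin{equation}\label{eq:VI}
\min\{\cG[u],u-g\}=0\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\partial_p\Omega_T,
\end{equation}
where
\[
\cG[v]:=\partial_tv-\sum_{i,j}a_{ij}\partial_{x_ix_j}v+\sum_ib_i\partial_{x_i}v+cv .
\]
The spatial part of $\cG$ has the bilinear form
\[
a(t;v,\varphi):=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_{x_i}v\,\partial_{x_j}\varphi+\sum_i\Big(b_i+\sum_j\partial_{x_j}a_{ij}\Big)\partial_{x_i}v\,\varphi+cv\varphi\Big)dx .
\]

\begin{assumption}[Assumption 1 in \cite{zz}]\label{as:data}
For some $\alpha\in(0,1)$ and $\lambda,M>0$:
\begin{itemize}
\item $\sum_{i,j}a_{ij}\xi_i\xi_j\ge\lambda|\xi|^2$ for all $\xi\in\bR^d$, and $a(t;v,v)\ge M\|v\|_{H^1(\Omega)}^2$ for all $v\in H^1(\Omega)$.
\item $a_{ij},b_i,c\in C^\alpha(\overline{\Omega_T})$, the gradients $\nabla a_{ij}$ are bounded, and $c\ge0$.
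\item $\Gamma$ is of class $C^{2+\alpha}$, and $g,\partial_tg,\nabla g,\nabla^2g\in C^\alpha(\overline{\Omega_T})$.
\end{itemize}
\end{assumption}

Like Zhao and Zheng, we take from \citet[Chapter 1, Theorem 8.2]{friedman} that \eqref{eq:VI} then has exactly one solution $u$ that belongs to $C(\overline{\Omega_T})\cap W_p^{1,2}(\Omega_T)$ for all $1<p<\infty$, the equation being satisfied almost everywhere.

Fix a bounded nonconstant activation function $\psi\in C^2(\bR)$. The set $\fC(\psi)$ of networks with one hidden layer is the linear span of the functions $z\mapsto\psi(\xi\cdot z+\gamma)$, where $z=(t,x)$, $\xi\in\bR^{1+d}$ and $\gamma\in\bR$. For a network $f$, or any $f\in C^{1,2}(\overline{\Omega_T})$, put $w:=\min\{\cG[f],f-g\}$. The loss of \cite{zz} is
\begin{equation}\label{eq:J}
\begin{aligned}
J(f):={}&\|w\|^2_{L^2(\Omega_T),\mu_1}+\|(f-g)(0,\cdot)\|^2_{H^1(\Omega),\mu_2}\\
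&+\|f-g\|^2_{H^{\frac34,\frac32}(\Sigma),\mu_3}+\|\partial_\nu(f-g)\|^2_{H^{\frac14,\frac12}(\Sigma),\mu_3}.
\end{aligned}
\end{equation}
The norms are weighted by probability measures $\mu_i$ whose densities have a positive lower bound, so they dominate the unweighted norms up to a constant. We work with the simpler quantity
\[
R(f):=\|w\|+\|(f-g)(0,\cdot)\|_\Omega+\|f-g\|_\Sigma .
\]
The third term of \eqref{eq:J} controls $f-g$ and its tangential gradient in $L^2(\Sigma)$, and the fourth controls its normal derivative. Hence there is a constant $C$, independent of $f$, with
\begin{equation}\label{eq:RJ}
R(f)+\|\nabla(f-g)\|_\Sigma\le C\,J(f)^{1/2}.
\end{equation}
The convergence proof uses no other property of $J$.

For the existence of good networks we need the following result.

\begin{proposition}[{\citealp[Theorem 3]{hornik}}]\label{prop:UAT}
On any compact set, every function in $C^2(\bR^{1+d})$ can be approximated uniformly, together with its derivatives of order at most two, by elements of $\fC(\psi)$.
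\end{proposition}

\begin{theorem}\label{thm:existence}
Let Assumption \ref{as:data} hold.
\begin{enumerate}
\item[(i)] There are $f_n\in\fC(\psi)$ with $f_n\to u$ in $H^{1,2}(\Omega_T)$ and $R(f_n)\to0$.
\item[(ii)] Suppose that the densities of the $\mu_i$ are also bounded above, as they are for uniform and truncated normal laws. Then the first three terms of $J(f_n)$ tend to zero along this sequence, and $J(f_n)\to0$ if
\begin{equation}\label{eq:N}
\partial_\nu u=\partial_\nu g\quad\text{a.e. on }\Sigma.
\end{equation}
\item[(iii)] Conversely, if some sequence of networks satisfies $J(f_n)\to0$ and $f_n\to u$ in $H^{0,1}(\Omega_T)$, then \eqref{eq:N} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{pf:existence}.
\end{proof}

\begin{remark}
Theorem 1 in \cite{zz} claims $\inf_{\fC(\psi)}J=0$ without \eqref{eq:N}, assuming $u\in C^{1,2}(\overline{\Omega_T})$. Its proof takes $f$ close to $u$. This makes $\partial_\nu(f-u)$ small, but the loss contains $\partial_\nu(f-g)$. Example \ref{ex:one} shows that the infimum can be positive.
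\end{remark}

\section{Strong Convergence of Neural Network Approximations}\label{sec:three}
We begin with an estimate for a single function, which need not satisfy the obstacle or boundary conditions.

\begin{theorem}\label{thm:estimate}
Let Assumption \ref{as:data} hold. There is a constant $C$, depending only on the data of \eqref{eq:VI}, such that every $f\in C^{1,2}(\overline{\Omega_T})$ satisfies
\[
\|f-u\|_{H^{0,1}(\Omega_T)}^2\le C\,L(f),\qquad\text{where}\quad L(f):=R(f)\big(1+R(f)+\|\cG[f]\|+\|\nabla f\|_\Sigma\big).
\]
\end{theorem}
\begin{proof}
See Section \ref{pf:estimate}.
\end{proof}

Now let $J(f_n)\to0$ and write $w_n:=\min\{\cG[f_n],f_n-g\}$. By \eqref{eq:RJ}, the loss controls everything in $L(f_n)$ except $\|\cG[f_n]\|$. The next assumption takes care of that term.

\begin{assumption}\label{as:w}
For each $n$ and $t$ there are finitely many disjoint open sets $\Omega_{i,n}^t\subset\Omega$, covering $\Omega$ up to a null set, on each of which $w_n(t,\cdot)$ is in $H^2$. The weak derivative $\partial_tw_n$ is in $L^2(\Omega_T)$, and for some $B$ independent of $n$,
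\[
\|\partial_tw_n\|^2+\int_0^T\sum_i\|w_n(t,\cdot)\|^2_{H^2(\Omega_{i,n}^t)}\,dt\le B^2,
\]
the integrand being measurable.
\end{assumption}

\begin{remark}
Assumption \ref{as:w} follows from the first three items of Assumption 3 in \cite{zz}, which bound $w_n$ in $H^1(\Omega_T)$ and bound the same integral. The pieces there are Lipschitz domains whose closures cover $\overline\Omega$. Since Lipschitz boundaries are null sets, these pieces cover $\Omega$ up to a null set.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:data} hold. Let $\{f_n\}$ be a sequence of networks, or of any functions in $C^{1,2}(\overline{\Omega_T})$, that satisfies $J(f_n)\to0$ and Assumption \ref{as:w}. Then $f_n\to u$ strongly in $H^{0,1}(\Omega_T)$. More precisely, as soon as $J(f_n)\le1$,
\[
\|f_n-u\|_{H^{0,1}(\Omega_T)}\le C\,(1+B)^{1/2}J(f_n)^{1/4},
\]
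where $C$ depends only on the data of \eqref{eq:VI} and on the measures $\mu_i$.
\end{theorem}
\begin{proof}
See Section \ref{pf:main}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains Theorem 5 in \cite{zz}, which states that under their Assumptions 1--4 some sequence of networks satisfies $J(f_n)\to0$ and $f_n\to u$ in $H^{0,1}(\Omega_T)$. Their Assumptions 3 and 4 are conditions on a sequence with $J(f_n)\to0$, fixed at the start of their Section 3.1, and Theorem \ref{thm:main} applies to that sequence. The existence of such a sequence has to be read as part of the hypotheses, since otherwise Example \ref{ex:one} refutes the statement.

We do not use their Assumption 2 (that $u\in C^{1,2}(\overline{\Omega_T})$), their Assumption 4 (that $w_n=f_n-g$ on $\partial_p\Omega_T$), or the last two items of their Assumption 3 (measurability of the interfaces and uniform Lipschitz regularity of the pieces).
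\end{remark}

The quantity $L(f)$ does not involve $u$, so it can itself serve as a loss. Then neither \eqref{eq:N} nor Assumption \ref{as:w} is needed.

\begin{corollary}\label{cor:L}
Let Assumption \ref{as:data} hold. There are networks with $L(f_n)\to0$, and every such sequence converges to $u$ in $H^{0,1}(\Omega_T)$.
\end{corollary}
\begin{proof}
The sequence in Theorem \ref{thm:existence}(i) has $R(f_n)\to0$. It is bounded in $H^{1,2}(\Omega_T)$, so the second factor of $L(f_n)$ is bounded. The second claim is Theorem \ref{thm:estimate}.
\end{proof}

\section{Examples}\label{sec:four}
In both examples $\Omega=(0,1)$, $\cG[v]=\partial_tv-\partial_x^2v+v$, and the measures $\mu_i$ are uniform. Assumption \ref{as:data} holds for every smooth $g$.

\begin{example}[The loss can stay away from zero]\label{ex:one}
Let $g(t,x)=-tx(1-x)$. Then $g\le0$ and $g=0$ on $\partial_p\Omega_T$, so $u=0$. The solution is smooth, and is itself a network with zero residual and exact boundary values. However, $\partial_\nu g=t$ on $\Sigma$. Let
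\[
\varphi(t,x):=\frac{e^t}{\sqrt{T-t}}\exp\Big(-\frac{(x+1)^2}{4(T-t)}\Big).
\]
This function is positive for $t<T$, extends smoothly to $\overline{\Omega_T}$ with $\varphi(T,\cdot)=0$, and solves $-\partial_t\varphi-\partial_x^2\varphi+\varphi=0$. For any network $f$, integration by parts gives
\[
\int_{\Omega_T}\varphi w\le\int_{\Omega_T}\varphi\,\cG[f]=-\int_\Omega\varphi(0,\cdot)f(0,\cdot)+\int_\Sigma\big(f\,\partial_\nu\varphi-\varphi\,\partial_\nu f\big).
\]
Along a sequence with $J(f_n)\to0$, the left side would tend to $0$ and the right side to $-\int_\Sigma t\varphi<0$, by \eqref{eq:RJ}. Hence $\inf_{\fC(\psi)}J>0$.
\end{example}

\begin{example}[The exponent $1/4$ is optimal]\label{ex:two}
Let $g=1$, so that $u=1$. Fix a nonzero $\chi\in C_c^\infty(\Omega_T)$ with $|\chi|\le1/2$. By Proposition \ref{prop:UAT} there are networks
\[
f_n=1+n^{-2}\chi\sin(nx)+r_n,\qquad\|r_n\|_{C^2(\overline{\Omega_T})}\le n^{-2}.
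\]
For large $n$ we have $\cG[f_n]=1+\chi\sin(nx)+O(1/n)>f_n-1$. Thus $w_n=f_n-1$ is bounded in $C^2(\overline{\Omega_T})$, and Assumption \ref{as:w} holds for these $n$. Only $r_n$ contributes to the boundary terms of the loss, so $J(f_n)=O(n^{-4})$. On the other hand, $n\|\partial_x(f_n-u)\|\to\|\chi\|/\sqrt2>0$.
\end{example}

\section{Proofs}\label{sec:proofs}
The constant $C$ may vary from line to line but never depends on $f$, $n$ or $B$. Since the $a_{ij}$ are Lipschitz in $x$, the divergence theorem, applied at almost every time, gives Green's formula
\begin{equation}\label{eq:green}
\int_{\Omega_T}\varphi\,\cG[v]=\int_{\Omega_T}\varphi\,\partial_tv+\int_0^Ta(t;v,\varphi)\,dt-\int_\Sigma\varphi\sum_{i,j}a_{ij}\,\partial_{x_i}v\,\nu_j
\end{equation}
for $v\in H^{1,2}(\Omega_T)$ and $\varphi\in H^{0,1}(\Omega_T)$. Here $\varphi$ and $\nabla v$ belong to $L^2(\Sigma)$, because the trace map $H^1(\Omega)\to L^2(\Gamma)$ is bounded.

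\subsection{Proof of Theorem \ref{thm:existence}}\label{pf:existence}
\begin{proof}
(i) and (ii). Extend $u$ by even reflection in $t$ and by a Sobolev extension operator in $x$, mollify, and apply Proposition \ref{prop:UAT}. This gives networks $f_n$ with $h_n:=f_n-u\to0$ in $H^{1,2}(\Omega_T)$. Almost everywhere,
\[
|w_n|=\big|\min\{\cG[f_n],f_n-g\}-\min\{\cG[u],u-g\}\big|\le|\cG[h_n]|+|h_n|,
\]
so $\|w_n\|\to0$. The parabolic trace theorem \citep[Chapter II, Lemma 3.4]{lsu} states that
\[
\|v(0,\cdot)\|_{H^1(\Omega)}+\|v\|_{H^{\frac34,\frac32}(\Sigma)}+\|\partial_\nu v\|_{H^{\frac14,\frac12}(\Sigma)}\le C\|v\|_{H^{1,2}(\Omega_T)}
\]
for all $v\in H^{1,2}(\Omega_T)$. Take $v=h_n$. Both claims follow, since $f_n-g=h_n$ on $\partial_p\Omega_T$ and, under \eqref{eq:N}, $\partial_\nu(f_n-g)=\partial_\nu h_n$ on $\Sigma$.

(iii). For almost every $t$, the function $(u-g)(t,\cdot)$ lies in $W^{2,p}(\Omega)\subset C^1(\overline\Omega)$ for $p>d$, is nonnegative, and vanishes on $\Gamma$. Hence $\nabla(g-u)=m\nu$ on $\Sigma$, where $m:=\partial_\nu(g-u)\ge0$. By \eqref{eq:RJ}, $h_n:=f_n-u$ satisfies $\nabla h_n\to m\nu$ in $L^2(\Sigma)$. For $\delta>0$, apply \eqref{eq:green} with $v=h_n$ and
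\[
\varphi=t(T-t)\big(1-\operatorname{dist}(x,\Gamma)/\delta\big)^+ .
\]
Since $\int_{\Omega_T}\varphi\,\partial_th_n=-\int_{\Omega_T}h_n\,\partial_t\varphi$ and $h_n\to0$ in $H^{0,1}(\Omega_T)$, the first two terms on the right tend to zero. Using $\cG[h_n]\ge w_n-\cG[u]$, we obtain
\[
\lambda\int_\Sigma t(T-t)\,m\le\int_\Sigma\varphi\,m\sum_{i,j}a_{ij}\nu_i\nu_j=-\lim_{n\to\infty}\int_{\Omega_T}\varphi\,\cG[h_n]\le\int_{\Omega_T}\varphi\,\cG[u].
\]
The last integral tends to zero with $\delta$, so $m=0$ almost everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{thm:estimate}}\label{pf:estimate}
\begin{proof}
Put $h:=f-u$ and $R:=R(f)$. Almost everywhere, each of the pairs
\[
(p,q):=(\cG[f]-w,\ f-g-w),\qquad(p',q'):=(\cG[u],\ u-g)
\]
has minimum zero, so its entries are nonnegative and their product vanishes. Therefore
\[
(\cG[h]-w)(h-w)=(p-p')(q-q')=-pq'-p'q\le0,
\]
and in particular
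\begin{equation}\label{eq:pointwise}
h\,\cG[h]\le w\,(\cG[h]+h).
\end{equation}
Integrate \eqref{eq:pointwise} over $\Omega_T$ and use \eqref{eq:green} with $\varphi=v=h$. Coercivity and the identity $2\int_{\Omega_T}h\,\partial_th=\|h(T,\cdot)\|_\Omega^2-\|h(0,\cdot)\|_\Omega^2$ give
\[
M\|h\|_{H^{0,1}(\Omega_T)}^2\le\|w\|\big(\|\cG[h]\|+\|h\|\big)+\tfrac12\|h(0,\cdot)\|_\Omega^2+C\|h\|_\Sigma\|\nabla h\|_\Sigma .
\]
Since $h=f-g$ on $\partial_p\Omega_T$, each of $\|w\|$, $\|h(0,\cdot)\|_\Omega$ and $\|h\|_\Sigma$ is at most $R$. Using $R\|h\|\le\frac M2\|h\|^2+\frac1{2M}R^2$, we get
\[
\|h\|_{H^{0,1}(\Omega_T)}^2\le CR\big(R+\|\cG[h]\|+\|\nabla h\|_\Sigma\big).
\]
As $\|\cG[u]\|$ and $\|\nabla u\|_\Sigma$ are finite and independent of $f$, the right side is at most $C\,L(f)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
Fix $n$ with $J(f_n)\le1$ and omit it from the notation. The set
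\[
D:=\{(t,x)\in\Omega_T:\ f-g<\cG[f]\}
\]
is open, because both sides of the inequality are continuous. On $D$ we have $w=f-g$, so $w$ is of class $C^{1,2}$ there, and
\begin{equation}\label{eq:split}
\cG[f]=\cG[g]+\cG[w]\ \text{ on }D,\qquad\cG[f]=w\ \text{ on }\Omega_T\setminus D.
\end{equation}
Weak derivatives are local. Hence the classical derivative $\partial_tw$ agrees almost everywhere on $D$ with the weak one. Likewise, for each $t$, the classical derivatives $\nabla w$ and $\nabla^2w$ agree almost everywhere on the open set $\{x\in\Omega_i^t:(t,x)\in D\}$ with the weak derivatives of $w(t,\cdot)|_{\Omega_i^t}$. The sets $\Omega_i^t$ cover $\Omega$ up to a null set, so Fubini's theorem and Assumption \ref{as:w} yield
\[
\int_D|\cG[w]|^2\le C\Big(\|\partial_tw\|^2+\int_0^T\sum_i\|w(t,\cdot)\|^2_{H^2(\Omega_i^t)}\,dt\Big)\le CB^2 .
\]
By \eqref{eq:split} and \eqref{eq:RJ}, $\|\cG[f]\|\le\|\cG[g]\|+CB+\|w\|\le C(1+B)$. Also by \eqref{eq:RJ}, $R(f)\le CJ(f)^{1/2}\le C$ and $\|\nabla f\|_\Sigma\le C$. Theorem \ref{thm:estimate} now gives
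\[
\|f-u\|_{H^{0,1}(\Omega_T)}^2\le C\,(1+B)\,J(f)^{1/2}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The convergence theorem of Zhao and Zheng reduces to a single energy estimate, once one notices that their bounds on the residual $w_n$ also bound $\cG[f_n]$ in $L^2$. This argument needs fewer hypotheses and gives the optimal power of the loss. Their extensions to unbounded domains and to optimal investment use the bounded-domain theorem only through its statement, and we have not revisited them. The loss $J$ can tend to zero along networks converging to $u$ only under the boundary condition \eqref{eq:N}. The loss $L$ has no such restriction, but we have not tested it numerically.

\end{document}
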